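# Forecasting with dependent functional covariates: the price of truncating the spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scalar response can be predicted from noisy, discretely sampled curves by regressing it on a few factor scores. We ask whether this truncation costs anything when the curves form a time series. For independent curves with eigenvalues of order $k^{-\nu}$, factor regression, gradient flow and ridge regression all attain the mean squared error $T^{-1+1/(\nu+1)}$. We show that serial dependence separates them. With the best rule for choosing the number of factors from the covariates, the worst-case recursive forecast error of factor regression is $T^{-1+1/\nu+o(1)}$. With generalized cross-validation it is larger by a power of $T$. For a smooth spectral filter the best exponent is $-1+1/(\nu+\psi/\pi)$, where $\psi$ is the half-angle of the complex sector to which the filter extends analytically with moderate growth.

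## 1 Introduction

Suppose that a functional time series $(X_t)$, with curves defined on $[0,1]$, is recorded with error at the points $s_j=j/p$. The data at time $t$ are
$$Z_t=(X_t(s_1),\ldots,X_t(s_p))'+U_t. \tag{1}$$
Each curve comes with a scalar response
$$Y_t=\widetilde Y_t+\varepsilon_t,\qquad \widetilde Y_t=\langle X_t,\beta\rangle=\int_0^1\beta(s)X_t(s)\,ds, \tag{2}$$
and we want to forecast $\widetilde Y_t$ from $Z_1,\ldots,Z_t$ and $Y_1,\ldots,Y_{t-1}$. Hörmann and Jammoul (2021) treat (1) as a factor model. They recompute $L$ factor scores whenever a new curve arrives, regress on these scores, and recommend generalized cross-validation (GCV) for choosing $L$. Their theory allows for dependent curves, but for growing $L$ their error bound contains a high power of $L$. This raises a question: does dependence only make the factor predictor harder to analyse, or does it make it a worse method?

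For independent data, truncation is well understood. Prediction rates were obtained by Cai and Hall (2006) and Crambes et al. (2009). We refer to Yan and Yao (2026) for discretely observed curves and to Bing et al. (2021) for factor regression. If the covariance eigenvalues decay like $k^{-\nu}$ and $\beta$ is square integrable, the minimax rate is $T^{-\nu/(\nu+1)}$, and the usual spectral regularization methods all attain it (Caponnetto and De Vito, 2007; Blanchard and Mücke, 2018). Finer comparisons favour truncation. Up to constants, it is never worse than ridge regression in sample (Dhillon et al., 2013). For iid Gaussian covariates, gradient descent dominates ridge regression (Wu et al., 2025), and principal component regression dominates every monotone spectral filter (Kim et al., 2026).

For dependent curves, Hörmann and Kidziński (2015) prove consistency of spectral truncation, and Mas and Roche (2026) study minimax prediction in functional autoregressions. For ridge regression, the results of Vovk (2001), Azoury and Warmuth (2001) and Jézéquel et al. (2019) show that essentially the iid rate holds, on average over time, for arbitrary covariate sequences. We are not aware of corresponding rates for other spectral methods.

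In this paper we determine these rates, and find that the ranking known for independent data is reversed. For example, when $\nu=2$ the worst-case error over stationary covariates has exponent $-2/3$ for ridge regression, $-3/5$ for gradient flow and $-1/2$ for factor regression. If $L$ is chosen by GCV, the exponent is no better than $-1/3$.

Section 2 explains where the loss comes from, and Section 3 defines the predictors. The results are stated in Section 4 and applied to common filters in Section 5. Section 6 concludes, and the Appendix contains the proofs.

## 2 Forecasting at the edge of the sample

Let $\sigma_U^2$ be the variance of the measurement errors and define
$$\hat G_t=(Z_i'Z_j/p)_{i,j\le t}-\sigma_U^2I,\qquad G_t=(\langle X_i,X_j\rangle)_{i,j\le t},\qquad A_t=\sum_{i\le t}X_i\otimes X_i .$$
We write $e_t$ for the last unit vector of $\mathbb R^t$, and put $Y_{(-)}=(Y_1,\ldots,Y_{t-1},0)'$ and $y=(\widetilde Y_1,\ldots,\widetilde Y_t)'$. The predictor analysed by Hörmann and Jammoul is $e_t'\hat PY_{(-)}$, where $\hat P$ projects on the $L$ leading eigenvectors of $\hat G_t$.

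If $\|\beta\|\le1$, then for every function $F$
$$yy'\le G_t\qquad\text{and}\qquad e_t'F(G_t)y=\langle X_t,F(A_t)\beta\rangle. \tag{3}$$
Suppose for the moment that $G_t$ is observed, and let $P=1(G_t>\gamma)$ be its spectral projection above a threshold $\gamma$. By (3), the vector of in-sample biases satisfies $\|(I-P)y\|^2\le\gamma$, whatever the dependence. The forecast involves only the last coordinate of this vector. For iid curves the coordinates are exchangeable, so the last one has mean square at most $\gamma/t$. Balancing this against a variance of order $(t/\gamma)^{1/\nu}/t$ gives the minimax rate.

Stationarity does not make the last coordinate a typical one. Think of a pulse that drifts slowly through the day. Its Gram matrix is a Toeplitz matrix, and for a band-limited pulse it resembles the prolate matrix of Slepian (1978). The eigenvectors near a cut-off then put much of their weight at the ends of the sample, where the forecast is made. This happens again each time the sample grows. Lemma 4 below makes the effect exact.

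## 3 Shrinking the factor scores

Instead of keeping or discarding a factor, we may shrink it. A *filter* is a function $r$ on $[0,\infty)$, and $r(x/\gamma)$ is the fraction we discard from a factor with eigenvalue $x$. We set $r(x)=1$ for $x<0$.

**Forecasting algorithm.** At each time $t$:

1. Compute $\hat G_t$ from $Z_1,\ldots,Z_t$.
2. For the *factor predictor*, choose $\hat L$ and let $S$ be the projection on the $\hat L$ leading eigenvectors of $\hat G_t$. For the *filter predictor*, let $S=I-r(\hat G_t/\gamma)$.
3. Put $\widehat Y_t=e_t'SY_{(-)}$.

*Remark 1.* We treat $\sigma_U^2$ as known. It has no effect on the eigenvectors. The filter $r(x)=1/(1+x)$ gives ridge regression in the form of Vovk, Azoury and Warmuth.

*Remark 2.* We call a rule for $\hat L$ *covariate-based* if it is a possibly randomized function of $Z_1,\ldots,Z_t$. It may also depend on $t$, $T$ and $p$. Examples are deterministic sequences, eigenvalue thresholds, explained variance, and the procedures of Bai and Ng (2002), Onatski (2010) and Owen and Wang (2016). GCV is not of this type. It minimizes $\mathrm{RSS}_\ell/(t-1-\ell)^2$ over $\ell\le L_{\max}$, where $\mathrm{RSS}_\ell$ is the residual sum of squares from regressing $Y_1,\ldots,Y_{t-1}$ on the first $\ell$ scores.

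*Remark 3.* For fully observed curves it is more common to leave the new curve out of the fit and to use
$$\check Y_t=\Big\langle X_t,\big(I-r(A_{t-1}/\gamma)\big)A_{t-1}^{+}\sum_{i<t}Y_iX_i\Big\rangle ,$$
where $A^+$ is the pseudoinverse. Theorem 3 covers this version too.

## 4 Theoretical bounds for the forecast error

### 4.1 Assumptions

**Assumption 1.** The vectors $U_t$ are iid. Their components come from a centered stationary Gaussian sequence with absolutely summable autocovariances. The $\varepsilon_t$ are iid standard normal. The sequences $(X_t)$, $(U_t)$ and $(\varepsilon_t)$ are independent.

**Assumption 2.** The sequence $(X_t)$ is strictly stationary and centered, with a continuous covariance kernel. We have $\|X_t\|\le1$ and $\|\beta\|\le1$. The covariance eigenvalues satisfy $\lambda_k\le k^{-\nu}$, where $\nu>1$ is fixed.

Let $\Sigma_\phi=\{z\in\mathbb C\setminus\{0\}:|\arg z|<\phi\}$.

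**Assumption 3.** The filter $r$ is infinitely differentiable on $[0,\infty)$, each derivative is bounded, $r(0)=1$ and $|r(x)|\le C/(1+x)$. It has an *angle* $\psi\in[0,\pi]$ in the following sense.

(a) If $\psi>0$, then $r$ extends holomorphically to $\Sigma_\psi$. On each smaller sector $\Sigma_\phi$ we have $|1-r(z)|\le C_\phi|z|$ and $|r(z)|\le C_\phi/|z|$.

(b) There is no $\phi\in(\psi,\pi)$ such that $r$ extends holomorphically to $\Sigma_\phi$ with a bound $|r(z)|\le C(|z|+1/|z|)^C$.

Normality of $\varepsilon_t$ is used only in Theorem 2. We assess a method by recursive out-of-sample forecasts over the second half of a sample of length $2T$:
$$\mathcal R_T=\sup\ \limsup_{p\to\infty}\ \frac1T\sum_{t=T+1}^{2T}E(\widehat Y_t-\widetilde Y_t)^2 .$$
The supremum is over all processes and slopes satisfying Assumption 2. Letting $p\to\infty$ first removes the discretization error. The losses found below therefore cannot be repaired by a finer grid.

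### 4.2 Convergence rates

We begin with the factor predictor.

**Theorem 1.** *Consider the factor predictor under Assumptions 1 and 2.*

*(a) If $\hat L$ is the number of eigenvalues of $\hat G_t$ exceeding $1$, then $\mathcal R_T\le CT^{-1+1/\nu}$.*

*(b) For every $\epsilon>0$ and all large $T$, every covariate-based rule has $\mathcal R_T\ge T^{-1+1/\nu-\epsilon}$.*

Thus no such rule recovers the iid exponent $-1+1/(\nu+1)$. The threshold in (a) is much lower than the threshold $T^{1/(\nu+1)}$ that is optimal for independent curves. GCV looks at the in-sample fit, and so it does not see the need for the additional factors.

**Theorem 2.** *Under Assumptions 1 and 2, let $\hat L$ be chosen by GCV with $T^{1/(\nu+1)}\le L_{\max}\le T/2$. Then for every $\epsilon>0$ and all large $T$,*
$$\mathcal R_T\ge T^{-1+2/(\nu+1)-\epsilon}.$$

One might expect that smoothing the cut-off removes the problem. Our main result shows that even infinite differentiability is not enough.

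**Theorem 3.** *Under Assumptions 1–3, consider the filter predictor with $\gamma=T^\kappa$, $0<\kappa<1$. Then*
$$\limsup_{T\to\infty}\frac{\log\mathcal R_T}{\log T}=-1+\max\Big\{\frac{1-\kappa}{\nu},\ \kappa+\Big(1-\frac\psi\pi\Big)\frac{1-\kappa}{\nu}\Big\}.$$
*The same holds for the predictor $\check Y_t$ of Remark 3.*

To interpret this, let $D=(T/\gamma)^{1/\nu}$ be the effective number of factors. The variance has its usual order $D/T$. The squared bias, which is of order $\gamma/T$ for independent curves, is multiplied by $D^{1-\psi/\pi}$. Minimizing over $\kappa$ gives the following.

**Corollary 4.** *The infimum over $\kappa$ of the exponent in Theorem 3 is*
$$-1+\frac1{\nu+\psi/\pi}.$$
*For $\psi>0$ it is attained at $\kappa=\psi/(\pi\nu+\psi)$. In particular, a filter retains the iid exponent if and only if $\psi=\pi$.*

The processes in our lower bounds have finite rank, and they are finitely dependent and serially uncorrelated. Each is $L^4$-$m$-approximable, as Hörmann and Jammoul require. They change with $T$, however, and their range of dependence is of order $T$. There is thus no conflict with asymptotic results for a fixed process.

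## 5 Examples

The angle of a filter is usually easy to read off. The function $(1+z)^{-k}$ is singular only on the negative axis, while $1/(1+z^2)$ has poles at $\pm i$. The function $e^{-z}$ is entire, but it grows exponentially in every sector wider than a half-plane. A filter with compact support is not analytic.

| Method | $r(x)$ | $\psi$ | Best exponent | $\nu=2$ |
|---|---|---|---|---|
| Ridge and iterated ridge | $(1+x)^{-k}$ | $\pi$ | $-\frac{\nu}{\nu+1}$ | $-2/3$ |
| Gradient flow | $e^{-x}$ | $\pi/2$ | $-\frac{2\nu-1}{2\nu+1}$ | $-3/5$ |
| Tikhonov on the normal equation | $1/(1+x^2)$ | $\pi/2$ | $-\frac{2\nu-1}{2\nu+1}$ | $-3/5$ |
| Gaussian filter | $e^{-x^2}$ | $\pi/4$ | $-\frac{4\nu-3}{4\nu+1}$ | $-5/9$ |
| Smooth cut-off | compact support | $0$ | $-\frac{\nu-1}{\nu}$ | $-1/2$ |

By Theorem 1, factor regression has the exponent in the last row.

## 6 Conclusion

Serial dependence does not slow down recursive forecasting in model (2), since ridge regression keeps the iid rate. It does slow down factor regression, and it slows down a smooth filter by an amount determined by its angle of analyticity. When little is known about the dependence of the curves, this is a reason to shrink the factor scores by ridge or iterated ridge regression. Our results concern dense grids and the worst case over stationary processes. We have not determined the rates for moderate $p$ or under uniformly short memory, nor whether Theorem 2 is sharp.

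## A Proofs

Throughout, $c$ and $C$ are positive constants that do not depend on $T$, the number $\epsilon>0$ is small, and $T$ is large.

### A.1 Decomposing the forecast error

If $S$ does not depend on the responses, the mean squared error given the covariates is
$$\mathrm{MSE}_t(S)=\big(e_t'(I-S)y+S_{tt}y_t\big)^2+\sum_{i<t}S_{ti}^2. \tag{4}$$

As $p\to\infty$ we have $\hat G_t\to G_t$ in probability. Indeed, the step function interpolating $X_i$ converges to $X_i$ in mean square, and the centered terms involving $U$ have variance $O(1/p)$. Since (4) is bounded and continuous in $S$ on bounded sets, we may replace $\hat G_t$ by $G_t$ for the filter predictor.

For the factor predictor we have to allow for ties. Call a projection $P$ *leading for $G$ with level $\gamma$* if $1(G>\gamma)\le P\le1(G\ge\gamma)$. Equivalently, $P$ commutes with $G$ and $P(G-\gamma)\ge0\ge(I-P)(G-\gamma)$. This condition is closed in $(G,P,\gamma)$. Hence, along subsequences on which $\hat G_t\to G_t$ almost surely, every limit point of $\hat P$ is leading for $G_t$. By Fatou's lemma it suffices to bound (4) uniformly over the relevant leading projections.

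Define
$$h_t=e_t'G_t(G_t+\gamma)^{-1}e_t,\qquad \Lambda=\log\det(I+G_{2T}/\gamma),\qquad B_t=e_t'r(G_t/\gamma)y .$$
Since $(1-r(x))^2\le Cx/(1+x)$, the filter predictor has $\|Se_t\|^2\le Ch_t$. Together with $|y_t|\le1$ this gives
$$\tfrac12B_t^2-Ch_t\le\mathrm{MSE}_t\le2B_t^2+Ch_t. \tag{5}$$

### A.2 Technical lemmas for the upper bounds

The first lemma is standard in online regression; see Azoury and Warmuth (2001).

**Lemma 1.** *We have $\sum_{t\le2T}h_t\le\Lambda$ and $E\Lambda\le CD$, where $D=(T/\gamma)^{1/\nu}$.*

*Proof.* By Cramer's rule, $1-h_t=\det(I+G_{t-1}/\gamma)/\det(I+G_t/\gamma)$. The first claim follows from $h_t\le-\log(1-h_t)$. Next, $\Lambda=\log\det(I+A_{2T}/\gamma)$. Hadamard's inequality in the covariance eigenbasis and Jensen's inequality give
$$E\Lambda\le\sum_k\log(1+2T\lambda_k/\gamma)\le\int_0^\infty\log\big(1+2(D/x)^\nu\big)dx=CD.\qquad\square$$

The next lemma is the key step. It bounds the triangular factor of a complex symmetric matrix in operator norm; entrywise growth in such factorizations was studied by Higham (1998). The use of the maximum principle follows the theory of dissipative operators in Gohberg and Krein (1969).

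**Lemma 2.** *Let $0\le\theta<\tau\pi<\pi$ and $\zeta=e^{\pm i\theta}$. Let $G$ be a real symmetric matrix with leading submatrices $G_t$, and let $yy'\le G$. Then*
$$\sum_t\big|e_t'(I+\zeta G_t)^{-1}(y_1,\ldots,y_t)'\big|^2\le C_{\theta,\tau}\big(1+\log\det(I+G)\big)^\tau .$$

*Proof.* By conjugation we may take $\zeta=e^{i\theta}$. The symmetric matrix $I+\zeta G$ has nonzero leading minors. Hence $I+\zeta G=HH'$ with $H$ complex and lower triangular, where the prime denotes transposition.

The $t$-th term of the sum is $|(H^{-1}y)_t/H_{tt}|^2$, and $|H_{tt}|^{-2}=|e_t'(I+\zeta G_t)^{-1}e_t|\le C$. So the sum is at most $C\|H^{-1}GH^{-*}\|$. For $\theta=0$ this norm is at most one. For $\theta>0$ put
$$N=H^{-1}(I+\zeta G)H^{-*}=H'H^{-*},\qquad Q=\frac{N-N^*}{2i}=\sin\theta\;H^{-1}GH^{-*}.$$
We have to bound $\|Q\|$.

The first expression for $N$ shows that $\arg(u^*Nu)\in[0,\theta)$ for $u\neq0$. The second shows that $N$ is triangular, with eigenvalues $N_{tt}=H_{tt}^2/|H_{tt}|^2$. Thus $N_{tt}=e^{i\theta_t}$ with $\theta_t\in[0,\theta)$. If $\mu_k$ are the eigenvalues of $G$, then
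$$\Theta:=\sum_t\theta_t=\sum_k\arg(1+\zeta\mu_k)\le C\log\det(I+G).$$
Indeed, the two sums agree modulo $2\pi$ because $\prod_tH_{tt}^2=\det(I+\zeta G)$. Along the path $sG$, $0\le s\le1$, both are continuous and start at zero.

Consider the rational function $W(w)=Q^{1/2}(N-w)^{-1}Q^{1/2}$ and the sector $\Omega=\{0<\arg w<\tau\pi\}$. A point $z$ with $0\le\arg z\le\theta$ has distance at least $c_0\operatorname{Im}z$ from the cone $\mathbb C\setminus\Omega$, where $c_0=\sin(\tau\pi-\theta)$. Therefore
$$|u^*(N-w)u|\ge c_0\,u^*Qu\qquad\text{for }w\notin\Omega .$$
Taking $u=(N-w)^{-1}Q^{1/2}v$ gives $\|W(w)\|\le1/c_0$ outside $\Omega$. In particular $w=1$ is not a pole.

The remaining poles are cancelled by the Blaschke product
$$\mathcal B(w)=\prod_{t:\,\theta_t>0}\frac{w^{1/\tau}-e^{i\theta_t/\tau}}{w^{1/\tau}-e^{-i\theta_t/\tau}},$$
which has modulus one on $\partial\Omega$. The function $\mathcal BW$ is holomorphic in $\Omega$, continuous up to the boundary and zero at infinity. By the maximum principle, $\|\mathcal BW\|\le1/c_0$ in $\Omega$. For $w\in\Omega$ with $|w|=(2+\Theta)^\tau$ we have
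$$|\mathcal B(w)|^{-1}\le\prod_t\Big(1+\frac{2\theta_t/\tau}{1+\Theta}\Big)\le e^{2/\tau}.$$
Hence $\|W\|\le e^{2/\tau}/c_0$ on the whole circle of this radius. The circle encloses the spectrum of $N$, so $Q=-(2\pi i)^{-1}\oint W(w)\,dw$. It follows that $\|Q\|\le C(2+\Theta)^\tau$. $\square$

**Lemma 3.** *Under Assumption 3, $\sum_{t\le2T}B_t^2\le C\gamma(1+\Lambda)^\tau$ for $\tau=1$ and for every $\tau\in(1-\psi/\pi,1)$.*

*Proof.* By (3), $B_t^2\le e_t'r(G_t/\gamma)^2G_te_t\le C\gamma h_t$. With Lemma 1 this settles $\tau=1$.

Otherwise choose $0<\phi<\psi$ with $\pi-\phi<\tau\pi$. The function $r_0(z)=r(z)-1/(1+z)$ is $O(\min(|z|,1/|z|))$ on the closure of $\Sigma_\phi$. Cauchy's formula gives
$$r(x)=\frac1{1+x}+\frac1{2\pi i}\int_{\partial\Sigma_\phi}\frac{r_0(z)}{1-x/z}\,\frac{dz}z,\qquad x\ge0 .$$
For $|z|=s$ we apply Lemma 2 with $\theta=\pi-\phi$ to $G_{2T}/(\gamma s)$ and $y/\sqrt{\gamma s}$. The log-determinant there is at most $\max(1,1/s)\Lambda$. For the term $1/(1+x)$ we use $\theta=0$. By Minkowski's inequality,
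$$\Big(\sum_tB_t^2\Big)^{1/2}\le C\gamma^{1/2}(1+\Lambda)^{\tau/2}\Big(1+\int_0^\infty\frac{s^{1/2}\max(1,1/s)^{\tau/2}}{(1+s)^2}\,ds\Big). \tag{6}$$
The integral is finite. $\square$

### A.3 Technical lemmas for the lower bounds

For $0<a\le1$ let $\mathcal H$ be the complex space $L^2([-a,a],d\omega/2\pi)$. Define
$$x_t(\omega)=e^{it\omega},\qquad K_t=\sum_{-\infty<s\le t}x_s\otimes x_s .$$
Then $\|x_t\|^2=a/\pi$ and $0\le K_t\le I$. The functions with $g(-\omega)=\overline{g(\omega)}$ form a real Hilbert space $\mathcal H_{\mathbb R}$, which contains the $x_t$ and is invariant under the $K_t$. Every unit vector of $\mathcal H$ can be written as $\beta_1+i\beta_2$, with $\beta_1,\beta_2\in\mathcal H_{\mathbb R}$ of norm at most one.

Put
$$\sigma=\frac12+\frac a{2\pi},\qquad \xi(\omega)=\frac1{2\pi}\log\frac{\sin((a+\omega)/2)}{\sin((a-\omega)/2)},\qquad\alpha(\omega)=\sigma-i\xi(\omega).$$
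The following formula is a case of the spectral theory of Toeplitz operators in Rosenblum (1965). We derive it by the Wiener–Hopf argument familiar from Baxter (1960).

**Lemma 4.** *For $F$ continuous on $[0,1]$ let*
$$f(v)=F\Big(\frac{e^v}{1+e^v}\Big)\frac{e^{\sigma v}}{1+e^v},\qquad\hat f(\xi)=\int f(v)e^{-i\xi v}dv .$$
*Then*
$$(F(K_t)x_t)(\omega)=e^{it\omega}\,\frac{\sin\pi\alpha(\omega)}\pi\,\hat f(\xi(\omega)),\qquad|\sin\pi\alpha(\omega)|^2=\pi\sin(a)\,\xi'(\omega).$$

*Proof.* By shift invariance we may take $t=0$. Let $\Pi$ be the projection of $L^2(-\pi,\pi)$ on the frequencies $s\le0$, and let $\chi$ be the indicator of $[-a,a]$. Then
$$\Pi\chi=\frac a\pi+\sum_{s\ge1}\frac{\sin sa}{\pi s}e^{-is\omega}.$$
Summing the series shows that $\Pi\chi=\alpha$ on $(-a,a)$. We use $\alpha$ to denote $\Pi\chi$ on the whole circle.

The function $\alpha$ has only logarithmic singularities, so for small $|\ell|$ the exponential series below converge in $L^2$. Powers of $\alpha$ have frequencies $\le0$, and positive powers of $\chi-\alpha$ have frequencies $>0$. With $e^{-\ell}=1-z$ we obtain
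$$e^{\ell\alpha}-z\Pi(\chi e^{\ell\alpha})=\Pi\big((1-z\chi)e^{\ell\alpha}\big)=\Pi e^{-\ell(\chi-\alpha)}=1 .$$
On $[-a,a]$ this says $(I-zK_0)^{-1}x_0=(1-z)^{-\alpha}$. Comparing coefficients and using the beta integral gives
$$K_0^kx_0=\frac{\Gamma(\alpha+k)}{\Gamma(\alpha)\,k!}=\frac{\sin\pi\alpha}\pi\int_0^1x^k\,x^{\alpha-1}(1-x)^{-\alpha}dx .$$
The substitution $x=e^v/(1+e^v)$ proves the first formula for polynomials. The general case follows by uniform approximation.

With $s_\pm=\sin((a\pm\omega)/2)$ we have $\xi'=\sin a/(4\pi s_+s_-)$ and
$$|\sin\pi\alpha|^2=\frac{\cosh2\pi\xi+\cos a}2=\frac{s_+^2+s_-^2+2s_+s_-\cos a}{4s_+s_-}=\frac{\sin^2a}{4s_+s_-}.\qquad\square$$

We now replace the infinite past by an operator of small rank, using the moment matching property of Krylov spaces. Call a function $F$ on $[0,1]$, which may depend on $T$, *admissible* if $\|F^{(q)}\|_\infty\le C_qT^{\epsilon q/2}$ for all $q\ge0$.

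**Lemma 5.** *Let $1/a\le n\le T$ and $\beta_1,\beta_2\in\mathcal H_{\mathbb R}$. There is a subspace $V\subset\mathcal H_{\mathbb R}$ containing $\beta_1,\beta_2$, with $\dim V\le CT^{2\epsilon}an$, such that $\tilde x_t=P_Vx_t$ and $\tilde K_t=P_VK_tP_V$ satisfy*
$$\|F(\tilde K_t)\tilde x_t-F(K_t)x_t\|\le CT^{-2},\qquad1\le t\le n,$$
*for admissible $F$. Moreover $0\le\tilde K_t=\tilde K_0+\sum_{s=1}^t\tilde x_s\otimes\tilde x_s\le I$.*

*Proof.* The last statement holds for any $V$. Let $k=\lceil T^\epsilon\rceil$, and let $w_t$ consist of the first $m=\lceil6an\rceil+k$ Taylor terms of $e^{it\omega}$. Then $\|w_t-x_t\|\le(an)^m/m!\le2^{-k}$.

Let $V_0$ be the real span of $\beta_1$, $\beta_2$ and $(i\omega)^j$, $j<m$. Put $V=V_0+K_0V_0+\cdots+K_0^kV_0$. This space has the stated dimension.

The operator $K^\circ=K_0+\sum_{s=1}^tw_s\otimes w_s$ satisfies $\|K^\circ-K_t\|\le3n2^{-k}\le1$. Since $K^\circ-K_0$ maps into $V_0$, we have $(K^\circ)^jw_t=(P_VK^\circ P_V)^jw_t$ for $j\le k$. Taylor's formula then gives, for real $s$ and $q\le k$,
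$$\|e^{isK^\circ}w_t-e^{isP_VK^\circ P_V}w_t\|\le C\min\{1,(2|s|)^k/k!\}\le C(6|s|/k)^q .$$
Using $\|e^{isA}-e^{isB}\|\le|s|\|A-B\|$ for self-adjoint $A$ and $B$, we get for each fixed $q\ge1$
$$\|e^{is\tilde K_t}\tilde x_t-e^{isK_t}x_t\|\le C_q(1+|s|)^qT^{-\epsilon q}.$$
Extend $F$ to a compactly supported function with comparable $C^{q+2}$ norm, and apply Fourier inversion. The resulting bound is $C_qT^{\epsilon(q+2)/2-\epsilon q}$, which is $O(T^{-2})$ for large $q$. $\square$

**Lemma 6.** *Let $\delta=(\log T)^{-3}$. The vectors $\beta_1,\beta_2$ in Lemma 5 can be chosen, with norm at most one, so that for all $u\in[1/4,3/4]$ and $1\le t\le n$,*
$$\|1(|\tilde K_t-u|\le\delta)\,\tilde x_t\|\le C\sqrt{a\delta},\qquad\max_{j=1,2}|\langle1(\tilde K_t\le u)\tilde x_t,\beta_j\rangle|\ge\frac{c\sqrt a}{\log T}.$$

*Proof.* Take an admissible $F$ with values in $[0,1]$ that equals one on $[u-\delta,u+\delta]$ and vanishes outside $[u-2\delta,u+2\delta]$. By Lemma 4 and Plancherel's theorem,
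$$\|F(K_t)x_t\|^2=\pi^{-1}\sin(a)\|f\|_2^2\le Ca\delta .$$
Since $a\ge1/T$, Lemma 5 gives the first bound.

For the second, put $\Xi=\log T$ and
$$\beta_1+i\beta_2=(2/\sin a)^{1/2}\sin(\pi\alpha)\,1\{\Xi\le\xi\le\Xi+1\}.$$
This is a unit vector by Lemma 4. On its support $a-\omega\le CT^{-2\pi}$, so $e^{it\omega}=e^{ita}+O(T^{-5})$.

Now take an admissible $F$ with values in $[0,1]$ that agrees with $1_{[0,u]}$ outside $(u-\delta,u+\delta)$. Let $v_0=\log(u/(1-u))$, so that $|v_0|\le\log3$. Two integrations by parts give
$$\hat f(\xi)=\frac{e^{\sigma v_0}}{1+e^{v_0}}\,\frac{ie^{-i\xi v_0}}\xi+O(\xi^{-2}+\delta).$$
Since $|\int_\Xi^{\Xi+1}e^{-i\xi v_0}d\xi|\ge0.9$, Lemma 4 yields
$$|\langle F(K_t)x_t,\beta_1+i\beta_2\rangle|=\frac1\pi\sqrt{\frac{\sin a}2}\,\Big|\int_\Xi^{\Xi+1}e^{it\omega}\hat f(\xi)\,d\xi\Big|\ge\frac{c\sqrt a}{\log T}.$$
Passing to $\tilde K_t$ and $\tilde x_t$ costs $O(T^{-2})$. Replacing $F$ by $1_{[0,u]}$ then costs $C\sqrt{a\delta}$, by the first bound. Both are negligible. $\square$

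The last lemma turns a deterministic string of vectors into a stationary process.

**Lemma 7.** *Let $z_1,\ldots,z_m$, $m\le T/2$, be vectors of norm at most one in a Euclidean space. Suppose that the $k$-th eigenvalue of $\sum_iz_i\otimes z_i$ is at most $Tk^{-\nu}$ for all $k$. Then there is a $2T$-dependent process satisfying Assumption 2 such that, with probability at least $c$, the sample $X_1,\ldots,X_{2T}$ consists of zeros and one string $\pm z_1,\ldots,\pm z_m$ located after time $T$.*

*Proof.* Embed the space isometrically in the trigonometric polynomials. Mark each integer independently with probability $1/T$. Start a copy of the string at every marked time whose $T$ predecessors are unmarked, and set all other curves to zero. Multiply the curves by iid symmetric signs.

The covariance operator is at most $T^{-1}\sum_iz_i\otimes z_i$. The required event occurs if $(-T,2T]$ contains exactly one mark and this mark lies in $(T,3T/2]$. The probability of this tends to $e^{-3}/2$. $\square$

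The signs conjugate $G_t$ by a diagonal sign matrix. They affect none of our bounds, and we suppress them. We will also use that an operator $A\ge0$ of finite rank is a sum of at most $\operatorname{tr}A+\operatorname{rank}A$ terms $z\otimes z$, where each $z$ is an eigenvector of norm at most one. We call such a string a *prelude* for $A$.

### A.4 Proofs of the theorems

**Proof of Theorem 1.** (a) Let $P$ be leading with level $1$. Both $P$ and $(I-P)G_t$ are at most $2G_t(G_t+1)^{-1}$. By (3) and (4), $\mathrm{MSE}_t(P)\le8h_t$ with $\gamma=1$. The claim follows from Lemma 1.

(b) *Construction.* We superpose the example of Lemma 6 at all dyadic scales. Let $n=2^J$ be the largest power of two below $T^{1/\nu-3\epsilon}$. We use $J+3$ orthogonal blocks. Each has an initial operator and one vector for every step $s=1,\ldots,n$.

- For $0\le j\le J$, apply Lemma 6 with $a=2^{-j}$. Block $j$ has initial operator $b_j\tilde K_0$ and vectors $\sqrt{b_j}\,\tilde x_s$, where $b_j\in[2^j,1.1\cdot2^j]$.
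- One block has initial operator zero and $n$ orthonormal vectors.
- One block is spanned by a unit vector $e_*$. It has initial operator zero and the vector $e_*/2$ at every step.

We choose the $b_j$ so that, after every step, block $j$ shares no nonzero eigenvalue with another block. This excludes only finitely many values at each choice.

Let $M$ be the smallest power of two with $M\ge J+3$. Take $J+3$ columns of an $M\times M$ Hadamard matrix whose last row consists of ones. The string starts with preludes for the initial operators. Each step then contributes $M$ vectors. The $i$-th of these is $M^{-1/2}$ times the sum of the block vectors, with signs from row $i$. These vectors have norm at most one. By orthogonality of the columns, $A_t$ is block diagonal at the last time $t$ of step $s$, and its block $j$ is $b_j\tilde K_s$.

At the end of the string, the number of eigenvalues that are at least $\mu>0$ is at most $\bar n/\max(1,\mu)$, where $\bar n=CT^{2\epsilon}n\le T^{1/\nu}$. So the rank is at most $\bar n$, and for $k\le\bar n$ the $k$-th eigenvalue is at most $\bar n/k\le Tk^{-\nu}$. The string has length $O(\bar n\log T)$. Hence Lemma 7 applies.

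*The bound at one time.* Consider the $2J+3$ slopes given by $e_*$ and the vectors $\beta_1,\beta_2$ of the blocks $0,\ldots,J$. Let $t$ be the last time of a step, and let $P$ be any leading projection for $G_t$, with level $\gamma$. We claim that $\mathrm{MSE}_t(P)\ge c\delta$ for one of these slopes. Recall that $M\asymp\log T$ and $\delta=(\log T)^{-3}$.

If $\delta\le P_{tt}\le1-\delta$, the second term of (4) equals $P_{tt}(1-P_{tt})\ge\delta/2$.

If $P_{tt}>1-\delta$, then $\gamma P\le G_t$ gives $\gamma\le2$. By (3), $|e_t'(I-P)y|\le\sqrt{2\delta}$. For the slope $e_*$ we have $y_t=1/(2\sqrt M)$, so the first term of (4) is at least $c/M$.

Finally let $P_{tt}<\delta$. It suffices to find a slope with $|e_t'(I-P)y|\ge c\sqrt\delta$. The orthonormal block gives
$$e_t'1(G_t=1)e_t=\|1(A_t=1)X_t\|^2\ge1/M>\delta,$$
and hence $\gamma\ge1$.

If $\gamma>n/4$, take the slope $e_*$. Then $y$ is an eigenvector of $G_t$ with eigenvalue at most $n/4$, so $e_t'(I-P)y=1/(2\sqrt M)$.

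If $1\le\gamma\le n/4$, choose $j$ with $\gamma/b_j\in[1/4,3/4]$. By (3) and Lemma 6, one of the two slopes $\beta$ in block $j$ satisfies
$$|e_t'1(G_t\le\gamma)y|\ge\frac c{\sqrt M\log T}.$$
We have $I-P=1(G_t\le\gamma)-P_0$ with a projection $P_0\le1(G_t=\gamma)$, and
$$|e_t'P_0y|\le\|1(A_t=\gamma)X_t\|\,\|1(A_t=\gamma)\beta\|.$$
If the last factor is nonzero, then $\gamma$ is an eigenvalue of block $j$ and of no other block. The product is then at most $C\sqrt{\delta/M}$ by Lemma 6, which is negligible. This proves the claim.

*Conclusion.* A covariate-based rule selects the same projection for all slopes. Summing over the $n$ steps and averaging over the slopes gives $\mathcal R_T\ge cn\delta/(T\log T)$. Since $\epsilon$ is arbitrary, (b) follows. $\square$

**Proof of Theorem 2.** We add further factors to the example of Lemma 6, which force GCV to cut at a prescribed level. Put
$$b=T^{1/(\nu+1)-\epsilon},\qquad n=\lfloor T/4\rfloor,\qquad a=bT^{-3\epsilon}/n,\qquad m=\lceil bT^\epsilon\rceil .$$
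Lemma 6 gives a space $V$ of dimension $o(b)$. Choose $u\in(1/2,1/2+\delta)$ that is not an eigenvalue of any $\tilde K_s$. The string consists of a prelude for
$$b\tilde K_0\ \oplus\ bu\,e_*\otimes e_*\ \oplus\ \tfrac b2I_m,$$
followed by $\sqrt b\,\tilde x_1,\ldots,\sqrt b\,\tilde x_n$. The total operator has rank at most $2m$ and norm at most $b$. Lemma 7 applies because $b(2m)^\nu=o(T)$ and $ba\le1$. We consider the two slopes $(\beta_j+e_*)/2$, for which $\|y\|^2\le b$.

Work on the event of Lemma 7. Fix the time $t$ at which $\tilde x_s$ is used, and put $N=t-1$. Let $\ell_0=o(b)$ be the index of the simple eigenvalue $bu$ of $G_t$. Its unit eigenvector $v_*$ has last coordinate zero, and $(v_*'y)^2=bu/4>b/8$.

*The choice made by GCV.* Let $Q_\ell$ be the hat matrix of the regression on the first $\ell$ scores, and let $\Delta_\ell=\|(I-Q_\ell)(y_1,\ldots,y_N)'\|^2$. This sequence is nonincreasing and bounded by $b$.

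The last coordinates of the first $\ell_0-1$ eigenvectors of $G_t$ have sum of squares at most $2/b$. After deleting these coordinates, the eigenvectors therefore remain uniformly linearly independent, and they remain orthogonal to $v_*$. It follows that $\Delta_{\ell_0-1}-\Delta_{\ell_0}\to(v_*'y)^2$ in probability as $p\to\infty$. We may thus assume that this difference exceeds $b/8$.

Given the covariates, Gaussian tail bounds show that with probability at least $3/4$, simultaneously for all $\ell$,
$$\|Q_\ell\varepsilon\|^2\le1.1\ell+\log^2T,\qquad|\varepsilon'(I-Q_\ell)y|\le\sqrt b\log T,\qquad\big|\|\varepsilon\|^2-N\big|\le\sqrt N\log T .$$
Here $\varepsilon$ and $y$ are restricted to the first $N$ coordinates. On this event
$$\mathrm{RSS}_\ell=\|\varepsilon\|^2+\Delta_\ell-\|Q_\ell\varepsilon\|^2+o(b).$$
For $\ell<\ell_0$ we obtain
$$\frac{\mathrm{RSS}_\ell}{\mathrm{RSS}_{\ell_0}}\ge1+\frac b{9N}>\Big(\frac{N-\ell}{N-\ell_0}\Big)^2 .$$
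For $m\le\ell\le N/2$ we obtain
$$\frac{\mathrm{RSS}_\ell}{\mathrm{RSS}_{\ell_0}}\ge1-\frac{1.2\,\ell}N>1-\frac{1.4\,\ell}N\ge\Big(\frac{N-\ell}{N-\ell_0}\Big)^2 .$$
Since $\ell_0\le L_{\max}\le N/2$, GCV selects $\ell_0\le\hat L<m$.

*The resulting error.* Every leading projection $P$ with rank in this range has a level in $[b/2,bu]$. It differs from $1(G_t>b/2)$ only on the spectral window $|G_t/b-1/2|\le\delta$. By the first bound of Lemma 6, the component of $e_t$ in this window has norm at most $C\sqrt{a\delta}$. By the second bound, one of the two slopes satisfies
$$|e_t'(I-P)y|\ge\frac{c\sqrt{ba}}{\log T}-C\sqrt{ba\delta}\ge\frac{c'\sqrt{ba}}{\log T}$$
for all these $P$. Moreover $P_{tt}\le2\|X_t\|^2/b<a$. With probability tending to one as $p\to\infty$, the estimated projections of these ranks obey the same bounds, with $c'$ halved.

With conditional probability at least $3/4$, the noise terms $\sum_{i<t}\hat P_{ti}\varepsilon_i$ are then at most $\sqrt a\log T$ in modulus for all these ranks. Thus $(\widehat Y_t-\widetilde Y_t)^2\ge cba/\log^2T$ with conditional probability at least $1/2$. Summing over the $n$ steps and averaging over the two slopes gives
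$$\mathcal R_T\ge\frac{c\,ban}{T\log^2T}=\frac{c\,T^{-1+2/(\nu+1)-5\epsilon}}{\log^2T}.\qquad\square$$

**Proof of Theorem 3.** By (5), Lemmas 1 and 3 and Jensen's inequality, $T\mathcal R_T\le C(\gamma D^\tau+D)$ for every $\tau$ allowed in Lemma 3. This is the upper bound. The lower bound takes three steps, and a fourth treats $\check Y_t$.

*Step 1: $T\mathcal R_T\ge c(\gamma+D)$.* Choose $C_0$ with $|r|\le1/2$ on $[C_0/2,\infty)$. Take $\lfloor c_0D\rfloor$ orthonormal vectors, and repeat each of them $m=\lceil C_0\gamma\rceil$ times in a row. Lemma 7 applies if $c_0$ is small.

At position $i$ of a run, the last row of $S$ has $i$ entries equal to $(1-r(i/\gamma))/i$, and its other entries vanish. Through the second term of (4), the positions $i\ge m/2$ contribute at least $c$ for each run. If $\beta$ is the first of the vectors, each position $i\le c\gamma$ of the first run contributes at least $1/4$ through the first term. This proves Step 1. It also completes the case $\psi=\pi$, so assume now that $\psi<\pi$.

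*Step 2: the risk controls a Fourier tail.* For $b\ge1$ put
$$f_b(v)=\frac{r(be^v/(1+e^v))}{2\cosh(v/2)},\qquad\Xi_T=\frac{\log D}{2\pi}.$$
We show that, uniformly in $1\le b\le T^{\epsilon/2}$,
$$\int_{|\xi|>\Xi_T}|\hat f_b(\xi)|^2d\xi\le\frac{CT^{1+3\epsilon}\,\mathcal R_T}{\gamma D}. \tag{7}$$

Let $n=\lfloor T/4\rfloor$, $d=DT^{-3\epsilon}$ and $a=jd/n$, where $1\le j\le q$ and $q$ is a fixed integer. The function $F(x)=r(bx)$ is admissible. The corresponding function in Lemma 4 is $f_{b,j}(v)=e^{j\rho v}f_b(v)$, with $\rho=d/(2\pi n)$.

Let $g$ be the restriction of $F(K_0)x_0$ to $[a-1/n,a]$. Since $\xi(a-1/n)\le\log(2an)/2\pi\le\Xi_T$, Lemma 4 gives
$$\|g\|^2\ge\frac{\sin a}{2\pi^2}\int_{\Xi_T}^\infty|\hat f_{b,j}|^2 .$$
If $g\ne0$, put $\beta_1+i\beta_2=g/\|g\|$. For $1\le t\le n$ the phase of $e^{it\omega}$ varies by at most one on the support of $g$. Therefore
$$|\langle F(K_t)x_t,\beta_1+i\beta_2\rangle|\ge\cos(1)\,\|g\|.$$

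Apply Lemma 5, and form a string from a prelude for $\gamma b\tilde K_0$ and the vectors $\sqrt{\gamma b}\,\tilde x_t$. The total operator has rank at most $CDT^{-\epsilon}$ and norm at most $\gamma b$. Also $\gamma ba\le1$. Since $\gamma D^\nu=T$, Lemma 7 applies.

By (5), Lemma 1 and Step 1, $E\sum_{T<t\le2T}B_t^2\le CT\mathcal R_T$. Adding this inequality for the slopes $\beta_1$ and $\beta_2$ gives $\gamma n\|g\|^2\le CT\mathcal R_T$, which is trivially true for $g=0$ as well. As $f_{b,j}$ is real, (7) holds with $f_{b,j}$ in place of $f_b$.

Finally, $\rho\le CT^{1/\nu-1}$. For $q$ large enough we thus have $\|(1-e^{\rho v})^qf_b\|_2\le C\rho^q\le1/T$. By the binomial formula, $f_b$ is within $1/T$ of a fixed linear combination of $f_{b,1},\ldots,f_{b,q}$. This proves (7).

*Step 3: a smaller risk would enlarge the sector.* Suppose that the lower bound of the theorem fails. In view of Step 1, there is then $\phi_0\in(\psi,\pi)$ with $T\mathcal R_T\le\gamma D^{1-\phi_0/\pi}$ for all large $T$. Fix $\psi<\phi_3<\phi_2<\phi_1<\phi_0$.

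For small $\epsilon$, the right side of (7) is at most $Ce^{-2\phi_1\Xi_T}$. The bound (7) applies to all large $T\ge b^{2/\epsilon}$. The sequence $\Xi_T$ has bounded increments, and $\|f_b\|_2\le C$. Consequently
$$\int_{|\xi|>\Xi}|\hat f_b|^2\le Cb^Ce^{-2\phi_1\Xi}\qquad\text{for all }\Xi\ge0,\ b\ge1 .$$
Hence $\int|\hat f_b(\xi)|e^{\phi_2|\xi|}d\xi\le Cb^C$. By Fourier inversion, $f_b$ extends holomorphically to $|\operatorname{Im}v|<\phi_2$, where it is bounded by $Cb^C$.

For a small $c>0$, the formula
$$r(z)=\frac b{\sqrt{z(b-z)}}\,f_b\Big(\log\frac z{b-z}\Big)$$
now extends $r$ holomorphically to $\Sigma_{\phi_3}\cap\{|z|<cb\}$. The extensions for different $b$ agree by the identity theorem. Choosing $b=1+2|z|/c$ gives $|r(z)|\le C(|z|+1/|z|)^C$ on $\Sigma_{\phi_3}$. This contradicts Assumption 3(b).

*Step 4: the predictor $\check Y_t$.* Its conditional bias is $-\langle X_t,r(A_{t-1}/\gamma)\beta\rangle$. Its conditional variance is at most
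$$C\langle X_t,(A_{t-1}+\gamma)^{-1}X_t\rangle=\frac{Ch_t}{1-h_t}\le2Ch_t,$$
because $\|X_t\|\le1\le\gamma$. So (5) holds for this bias. By the Cauchy–Schwarz inequality, so does the case $\tau=1$ of Lemma 3.

By the Sherman–Morrison formula, the terms in Lemma 2 become $|H_{tt}(H^{-1}y)_t|^2$, and $|H_{tt}|^2\le C(1+G_{tt})$. The integrand in (6) thus gains a factor $(1+1/s)^{1/2}$, and it remains integrable. This gives the upper bound.

For the lower bound, Step 1 holds with $i-1$ in place of $i$. In Lemma 4 we let $\Pi$ project on the frequencies $s<0$. Then $\Pi e^{\ell\alpha}=e^{\ell\alpha}-1$ and $\Pi e^{-\ell(\chi-\alpha)}=0$. This gives the same formulas for $F(K_{t-1})x_t$, with $\sigma=1/2-a/2\pi$. The proof of Lemma 5 applies unchanged to $F(K_{t-1})x_t$. Steps 2 and 3 then hold with $-\rho$ in place of $\rho$. $\square$
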